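# Subspace Bounds on the Service Rates of Binary Linear Codes and their Accuracy up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kazemi, Kurz and Soljanin bound the service rate region of a linear code by the server capacity lying outside a hyperplane. We study how much is gained by using smaller subspaces, for binary linear codes of dimension $k$ with arbitrary length and server capacities. The outer bound given by all subspaces of codimension at most $j$ exceeds the true region by a worst-case factor between $\Omega(k/j)$ and $O((k/j)\log^4 k)$. For hyperplanes the factor is $\Theta(k)$. We also weight the capacity outside a subspace by an entropy, which gives a parameter $\beta$ defined without recovery sets. Under every generator matrix, each file can be served at rate $\Omega(\beta/\log^3 k)$. Under all but a fraction $2^{2-k}$ of the generator matrices, some file cannot be served at rate $2\beta$. An example shows that a loss of order $\log k$ is unavoidable for this parameter.

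## I. Introduction

A coded storage system keeps linear combinations of $k$ files on $n$ servers of limited capacity. Its service rate region consists of the request rates that can be split among recovery sets without overloading a server. The region is given by a linear program with one variable per recovery set, so even writing the program down is expensive.

Kazemi, Kurz and Soljanin [1] proposed to avoid this by viewing the servers as points of a projective space. A file outside a hyperplane can only be recovered with the help of a server outside that hyperplane. The resulting bound is exact for binary simplex codes. It also shows that, with unit capacities, a code serving each file at rate $s$ has minimum distance at least $s$. For first order Reed–Muller codes, however, it has to be supplemented by an argument about the sizes of recovery sets.

This paper asks how far the geometric method can be improved when hyperplanes are replaced by arbitrary subspaces. We answer the question for binary codes, up to powers of $\log k$.

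### A. Previous and Related Work

Later general bounds use the dual distance, the sizes of smallest recovery sets, or orthogonal parity checks [2]–[4]. They are exact for several families. We know of no earlier estimate in geometric terms that is accurate within a power of $\log k$ for all binary codes. Ly and Soljanin [3] observed that the distance bound of [1] is loose for non-systematic MDS codes.

In matroid language, the hyperplane bound is the cut condition for multicommodity flows, whose exactness was studied by Seymour [5]. Khot and Naor [6] used good codes to produce metrics far from $\ell_1$, and our example in Section V is of the same kind. Edmonds' base packing theorem [7] gives an inner bound in terms of subspaces, which implies our bound on the rate of a file with a loss of $1+\log n$ in place of $O(\log^3 k)$. That loss is of order $k$ for exponentially long codes, such as those in [1]. Our main task is to remove the dependence on $n$. A ratio of entropy to dimension, minimized over linear images, also governs thresholds for random linear codes [8].

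Our proofs use the entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [9], together with their method of sums and fibres. We arrange that method as Arıkan's polar transform [10]. Cohen and Zakharov [11] extended the theorem to moderate doubling, and Park [12] found the right exponential dependence in their result. Lemma 4 below is a relative of these two results for iterated sums, and it shares with [11] the idea of adding subspaces attached to independent fibres. We use it as a tool and prove the form that we need.

### B. Main Contributions

All results concern binary linear codes, of any length and with any positive capacities.

Theorem 1 splits a storage system, at any chosen rate, into a subspace whose vectors can all be served at that rate and a quotient of small entropy. It has two consequences.

1. The parameter $\beta$ refines the minimum distance. For almost all generator matrices of any given code, it determines the rate of the worst served file within a factor $O(\log^3 k)$ (Theorem 2). The achievability part holds for every generator matrix.
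2. For every generator matrix, subspaces of codimension at most $j$ determine the whole region within a factor $O((k/j)\log^4 k)$. There are systematic codes for which the factor is $\Omega(k/j)$ (Theorem 3).

We do not claim that the powers of $\log k$ are optimal, or that $\beta$ can be computed efficiently. *Lemmas and the corollary are proved in the Appendix.*

## II. Problem Statement

### A. Notation

Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$, $V=\mathbb F_2^k$ and $L=\log(2k)$. The unit vectors are $e_1,\dots,e_k$. The coset of $x$ modulo a subspace $W$ is $x/W$. Random variables take finitely many values, $H$ is Shannon entropy, and $h$ is the binary entropy function. The letters $c,C,C_0,C_1,C_2$ denote positive absolute constants.

### B. Service Rate of Codes

A system consists of a matrix $\mathbf G\in\mathbb F_2^{k\times n}$ of rank $k$, with columns $g_1,\dots,g_n$, and capacities $\mu_1,\dots,\mu_n>0$. A *recovery set* for $v\in V$ is a set $R\subseteq[n]$ with $\sum_{l\in R}g_l=v$. Every recovery set contains one whose columns are independent, and so has a recovery subset of size at most $k$.

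Vectors $v_1,\dots,v_t$ *can be served at rates* $\lambda_1,\dots,\lambda_t\ge0$ if they have random recovery sets $R_1,\dots,R_t$ such that
$$\sum_i\lambda_i\Pr(l\in R_i)\le\mu_l\qquad\text{for all } l\in[n].$$
The service rate region $\mathcal S$ is the set of such rate vectors for $e_1,\dots,e_k$. For $v\ne0$, let $\lambda^\star(v)$ be the largest rate at which $v$ alone can be served, and put
$$s(\mathbf G)=\min_{i\in[k]}\lambda^\star(e_i).$$
By convexity, $s(\mathbf G)$ is the largest total rate that can be served however it is divided among the files.

Replacing $\mathbf G$ by $\mathbf{AG}$, with $\mathbf A$ invertible, amounts to replacing each $e_i$ by $\mathbf A^{-1}e_i$. Thus the generator matrices of a code correspond to the ordered bases of $V$.

For $w\in\mathbb R^n_{\ge0}$, write $w(R)=\sum_{l\in R}w_l$. Let $\|v\|_w$ be the minimum of $w(R)$ over the recovery sets of $v$. We use linear programming duality in the following standard form.

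**Lemma 1.** *The vectors $v_i$ can be served at rates $\lambda_i$ if and only if $\sum_i\lambda_i\|v_i\|_w\le\langle\mu,w\rangle$ for all $w\in\mathbb R^n_{\ge0}$.*

### C. Subspace Bounds

For a subspace $W$, let $\bar\mu(W)=\sum_{l:\,g_l\notin W}\mu_l$. The *quotient system* has columns $g_l/W$ and the same capacities. Let $\mathcal S_W$ be the set of rates at which it can serve $e_1/W,\dots,e_k/W$, where a zero vector needs no server. Recovery sets remain recovery sets in the quotient, so
$$\mathcal S\subseteq\mathcal S_j:=\bigcap_{\operatorname{codim}W\le j}\mathcal S_W .$$
We have $\mathcal S_k=\mathcal S$. The region $\mathcal S_1$ is the bound of [1, Corollary 3], namely $\sum_{i:\,e_i\notin W}\lambda_i\le\bar\mu(W)$ for all hyperplanes $W$.

For $W\ne V$, choose a column outside $W$ with probability proportional to its capacity, and let $P_W$ be the distribution of its coset. Define
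$$\Phi(W)=\bar\mu(W)\bigl(1+H(P_W)\bigr),\qquad \beta=\min_{W\ne V}\frac{\Phi(W)}{\operatorname{codim}W},$$
and set $\Phi(V)=0$. The parameter $\beta$ depends on the code and the capacities, but not on the generator matrix. For a hyperplane, $\Phi(W)=\bar\mu(W)$. Hence, with unit capacities, restricting the minimum to hyperplanes gives the minimum distance.

**Example 1.** Take unit capacities and $\operatorname{codim}W=j$. For the simplex code, $\Phi(W)=2^k(1-2^{-j})(1+\log(2^j-1))$. So $\beta=2^{k-1}$, which is the rate found in [1].

For the first order Reed–Muller code of length $n=2^{k-1}$, $\Phi(W)$ is either $nj$ or $n(1-2^{-j})(1+\log(2^j-1))$. So $\beta=n/2$. For $k\ge3$, both generator matrices studied in [1] have $s(\mathbf G)=(n+2)/3$.

### D. Entropy of Sums

For random vectors $A,B$ in a binary vector space, let $d[A;B]=H(A'+B')-\frac12H(A)-\frac12H(B)$, where $A',B'$ are independent copies of $A,B$. Let $U_W$ be uniform on $W$. We use two published results.

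**Proposition 1** ([9, Theorem 1.8], with two equal variables). *For every $A$ there is a subspace $W$ with $2d[A;U_W]\le11\,d[A;A]$.*

**Proposition 2** ([9, Lemma A.2]). *If $A,B$ are jointly distributed and $Z=A+B$, then*
$$\sum_z\Pr(Z=z)\,d[(A\mid Z=z);(B\mid Z=z)]\le 3I(A;B)+2H(Z)-H(A)-H(B).$$

## III. Geometric Decomposition of a Storage System

The first lemma shows that hyperplanes never lose more than the dimension. The second explains the entropy in $\Phi$.

**Lemma 2.** *Suppose $\sum_{i:\,v_i\notin W}\lambda_i\le\bar\mu(W)$ for every hyperplane $W$ of $V$. Then the vectors $v_i$ can be served at rates $\lambda_i/k$.*

**Lemma 3.** *For every subspace $W$ there is $u\in\mathbb R^n_{\ge0}$ with $\langle\mu,u\rangle\le2\Phi(W)$ such that, for every $t\ge0$, the vectors $v$ with $\|v\|_u\le t$ lie in at most $1+2^t/3$ cosets of $W$.*

Call a random vector $Z$ in a binary vector space *$\sigma$-diffuse* if $H(Z\mid Z/W)\le\sigma\dim W$ for all subspaces $W$. Fix $\sigma_*=2^{-132}$.

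**Lemma 4.** *Let $M$ be a power of two, and let $S$ be the sum of $M$ independent copies of $X$. If $S$ is $\sigma_*$-diffuse, then*
$$H(X)\le C_1\frac{\log(2M)}{M}H(S).$$

**Lemma 5.** *Let $Y\in\mathbb F_2^k$ satisfy $H(Y/W)\ge\sigma_*\operatorname{codim}W$ for all subspaces $W$. For $m\ge C_2\log^2(2k)$, the sum of $m$ independent copies of $Y$ is within total variation distance $1/4$ of uniform.*

**Theorem 1.** *For every binary system and every $s>0$ there is a subspace $W$ such that*

1. *$\lambda^\star(v)\ge s$ for all nonzero $v\in W$;*
2. *$\Phi(W)\le C_0\,sL^3\operatorname{codim}W$.*

*Proof:* We first remove a part of the system that has very large capacity. Let $W_0$ minimize $\bar\mu(W)+ks\dim W$, and put $\nu=\bar\mu(W_0)$. Comparison with $V$ gives $\nu\le k^2s$.

Comparison with a hyperplane of $W_0$ shows that the columns in $W_0$ outside that hyperplane have total capacity at least $ks$. In particular, the columns in $W_0$ span $W_0$. By Lemma 2, each vector of $W_0$ can be served at rate $s$ using only these columns.

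Let $m=\lceil C_2L^2\rceil$. If $\nu<4ms$, then $W=W_0$ works, because $\Phi(W_0)\le2\nu\operatorname{codim}W_0$. Otherwise choose a power of two $M$ with
$$\frac{\nu}{8ms}<M\le\frac{\nu}{4ms}.$$
Then $M\le k^2$, so $\log(2M)\le2L$.

Define $X\in V/W_0$ as follows. Each server $l$ with $g_l\notin W_0$ is selected with probability $\mu_l/(2\nu)$, and then $X=g_l/W_0$. With the remaining probability $1/2$, no server is selected and $X=0$. Let $S$ be the sum of $M$ independent copies of $X$. Choose $W\supseteq W_0$ to maximize
$$H(S\mid S/W)-\sigma_*\dim W. \tag{1}$$

*Entropy of the quotient:* We may assume $W\neq V$. Comparing (1) with its value at larger subspaces shows that $S/W$ is $\sigma_*$-diffuse. Lemma 4 gives
$$H(X/W)\le \frac{2C_1L}{M}\operatorname{codim}W.$$
Put $\theta=\bar\mu(W)/(2\nu)\le1/2$. Since $h(\theta)\ge\theta$,
$$H(X/W)=h(\theta)+\theta H(P_W)\ge\frac{\Phi(W)}{2\nu}.$$
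Hence $\Phi(W)\le32C_1msL\operatorname{codim}W$, which proves the second claim.

*Service inside the subspace:* We may assume $W\ne W_0$. Draw two lists of $M$ selections, each with the original distribution, conditionally independent given a common value of their sums modulo $W$. Call their sums $S,S'$, and let $Y=S+S'\in W/W_0$. For $W_0\subseteq W'\subseteq W$, maximality in (1) gives
$$H(Y/W')\ge H(S/W'\mid S/W)\ge\sigma_*\dim(W/W').$$

Call $m$ independent repetitions of this experiment a *run*. A run selects server $l$ an expected $mM\mu_l/\nu$ times. By Lemma 5, the distribution $P$ of its total sum is within $1/4$ of uniform on $W/W_0$.

Fix $v\in W$ and write $\bar v=v/W_0$. Then $\sum_x\min\{P(x),P(x+\bar v)\}\ge1/2$. Draw $x$ with probability proportional to this minimum. Then draw one run conditioned to have sum $x$, and another conditioned to have sum $x+\bar v$. The distribution of each run is pointwise at most twice the unconditioned distribution.

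Let $R$ be the set of servers selected an odd number of times in the two runs together. Then
$$\Pr(l\in R)\le 4mM\mu_l/\nu\le\mu_l/s .$$
The columns in $R$ sum to $v$ modulo $W_0$. The remainder lies in $W_0$, and we recover it at rate $s$ from the columns in $W_0$, which have not been used. This proves the first claim. ∎

## IV. Service Rate under Almost All Generator Matrices

**Theorem 2.** *Fix a binary linear code of dimension $k$ and positive capacities. Every generator matrix $\mathbf G$ satisfies*
$$s(\mathbf G)\ge\frac{\beta}{C_0\log^3(2k)}.$$
*All but a fraction at most $2^{2-k}$ of the generator matrices satisfy $s(\mathbf G)<2\beta$.*

*Proof:*

*Converse:* Let $W$ attain the minimum defining $\beta$, let $j=\operatorname{codim}W$, and take $u$ from Lemma 3. If $\lambda^\star(v)\ge2\beta$, then Lemma 1 gives $\|v\|_u\le\Phi(W)/\beta=j$. Such vectors lie in at most $\lfloor1+2^j/3\rfloor\le2^{j-1}$ cosets of $W$, so there are at most $2^{k-1}$ of them.

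They form at most $2^{k(k-1)}$ ordered bases. The total number of ordered bases is $2^{k^2}\prod_{i=1}^k(1-2^{-i})>2^{k^2-2}$, which gives the stated fraction.

*Achievability:* Apply Theorem 1 with any $0<s<\beta/(C_0L^3)$. By the definition of $\beta$, its second claim forces $W=V$. So every nonzero vector can be served at rate $s$. ∎

For sufficiently symmetric codes, the minimum over subspaces can be estimated directly. The following applies, for instance, to irreducible cyclic codes with distinct columns.

**Corollary 1.** *Take unit capacities. Suppose the $n$ columns are distinct and form one orbit of a group of linear maps acting irreducibly on $\mathbb F_2^k$. Then every generator matrix has $s(\mathbf G)\ge c\,n\log n/(kL^4)$. All but a fraction at most $2^{2-k}$ have $s(\mathbf G)<2n(1+\log n)/k$.*

The next example shows that the factor $\log^3(2k)$ in Theorem 2 cannot be replaced by $o(\log k)$.

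**Example 2.** Let $k$ be large and $p=k^{-1/2}$. Let $B\in V$ have independent coordinates, each equal to 1 with probability $p$. Use two kinds of servers:

- one server for each nonzero $x\in V$, with capacity $\Pr(B=x)$;
- the columns of a $[10k,k]$ code of distance at least $k$, each with capacity $1/(10k)$.

The latter code exists by the Gilbert–Varshamov bound.

Let $\operatorname{codim}W=j\ge1$. The second kind gives $\bar\mu(W)\ge1/10$. Some $j$ unit vectors form a basis modulo $W$, and conditioning on the other coordinates gives $H(B/W)\ge jh(p)$. The quantity $\bar\mu(W)H(P_W)$ is nondecreasing in each capacity, so the first kind makes it at least $H(B/W)-1$. Therefore
$$\Phi(W)\ge\tfrac1{10}+\max\{0,\,jh(p)-1\}\ge\tfrac1{10}jh(p),$$
and $\beta\ge p\log k/20$.

Give a server $x$ of the first kind the weight $\mathrm{wt}(x)/(pk)$, where $\mathrm{wt}$ is Hamming weight. Give each server of the second kind weight 1. Then $\langle\mu,w\rangle=2$, so $\lambda^\star(v)\ge8p$ implies $\|v\|_w\le1/(4p)$.

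Such a $v$ is the sum of a vector of Hamming weight at most $k/4$ and at most $\sqrt k/4$ columns of the second kind. There are at most $2^{h(1/4)k+o(k)}=o(2^k)$ such sums. Hence almost all generator matrices have $s(\mathbf G)<8p\le160\beta/\log k$.

## V. Accuracy of the Subspace Bounds

We now consider the whole region under an arbitrary generator matrix. Let $\gamma_j(k)$ be the least $\gamma$ such that $\mathcal S_j\subseteq\gamma\mathcal S$ for all binary systems of dimension $k$.

**Theorem 3.** *For $1\le j\le k$,*
$$c\,\frac kj\;\le\;\gamma_j(k)\;\le\;\min\Bigl\{k,\;C\,\frac kj\log^4(2k)\Bigr\}.$$
*For large $k$, a single systematic $[11k,k]$ code with unit capacities gives the lower bound for all $j$.*

*Proof:*

*Converse:* Since $\gamma_j(k)\ge1$, we may assume that $k$ is large. Let $\mathbf G=[\mathbf I\mid\mathbf A]$, where $\mathbf A$ is a uniformly random $k\times10k$ matrix. The probability that the minimum distance is below $k$ is at most $2^k2^{10k(h(1/10)-1)}=o(1)$.

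A recovery set for $e_i$ other than $\{i\}$ contains a column of $\mathbf A$, and any fixed set containing such a column has a uniformly distributed sum. There are at most $2^{11k\,h(1/220)}\le2^{k/2}$ sets of size at most $k/20$. So with probability $1-o(1)$, all these recovery sets, for all $i$, have more than $k/20$ elements.

Fix a matrix with both properties. Counting total capacity gives $\lambda^\star(e_i)\le221$. On the other hand, in any quotient every hyperplane has capacity at least $k$ outside it. Lemma 2, applied in the quotients of dimension at most $j$, gives $(k/j)e_i\in\mathcal S_j$. Hence $\gamma_j(k)\ge k/(221j)$.

*Achievability:* Lemma 2 gives $\mathcal S_j\subseteq\mathcal S_1\subseteq k\mathcal S$. This suffices when $j\le2L$, so assume $j>2L$. Fix $\lambda\in\mathcal S_j$ and put $K=2+8C_0kL^3/j$. We first show that, for all $w\ge0$ and $\Delta>0$,
$$\sum_{i:\,\|e_i\|_w\ge\Delta}\lambda_i\le K\,\frac{\langle\mu,w\rangle}{\Delta}. \tag{2}$$

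Let $\Lambda$ be the left side. We may assume $\Lambda>0$, and then $\langle\mu,w\rangle>0$. Apply Theorem 1 with $s=\Lambda j/(8C_0kL^3)$ to obtain $W$, and take $u$ from Lemma 3. Then $\langle\mu,u\rangle\le\Lambda j/4$. The set
$$E=\{(x+e_i)/W:\ \|x\|_u\le j/2,\ i\in[k]\}$$
has at most $k2^{j/2}<2^j$ elements.

A random linear map $V/W\to\mathbb F_2^j$ sends a given nonzero element to zero with probability $2^{-j}$. So some such map sends no nonzero element of $E$ to zero. Let $W'\supseteq W$ be the preimage in $V$ of its kernel. It has codimension at most $j$, and therefore $\lambda\in\mathcal S_{W'}$.

Choose an index $i$ counted in (2) with probability $\lambda_i/\Lambda$, and let $R$ be its random recovery set modulo $W'$. Then $\Pr(l\in R)\le\mu_l/\Lambda$, so
$$\mathbb E\left[\frac{u(R)}{j/4}+\frac{w(R)}{\langle\mu,w\rangle/\Lambda}\right]\le2 .$$
Fix an outcome with $u(R)\le j/2$ and $w(R)\le2\langle\mu,w\rangle/\Lambda$.

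The vector $v=e_i+\sum_{l\in R}g_l$ lies in $W'$, and $v/W\in E$. By the choice of $W'$, we have $v\in W$. Theorem 1 and Lemma 1 give $\|v\|_w\le\langle\mu,w\rangle/s$. Consequently
$$\Delta\le\|e_i\|_w\le w(R)+\|v\|_w\le\Bigl(\frac2\Lambda+\frac1s\Bigr)\langle\mu,w\rangle,$$
which is (2).

To sum over the scales $\Delta$, set $w^\Delta_l=\min\{w_l,\Delta\}$ if $w_l\ge\Delta/(2k)$, and $w_l^\Delta=0$ otherwise. Only recovery sets of size at most $k$ matter, so $\|e_i\|_w\ge\Delta$ implies $\|e_i\|_{w^\Delta}\ge\Delta/2$. Applying (2) to $w^\Delta$ gives
$$\sum_i\lambda_i\|e_i\|_w=\int_0^\infty\sum_{i:\,\|e_i\|_w\ge\Delta}\lambda_i\,d\Delta\le2K\int_0^\infty\frac{\langle\mu,w^\Delta\rangle}{\Delta}\,d\Delta=2K\bigl(1+\ln(2k)\bigr)\langle\mu,w\rangle .$$
By Lemma 1, $\lambda\in2K(1+\ln(2k))\,\mathcal S$. ∎

## References

[1] F. Kazemi, S. Kurz, and E. Soljanin, "A geometric view of the service rates of codes problem and its application to the service rate of the first order Reed-Muller codes," arXiv:2001.09121, 2020.

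[2] G. N. Alfarano, A. Ravagnani, and E. Soljanin, "Dual-code bounds on multiple concurrent (local) data recovery," arXiv:2201.07503, 2022.

[3] H. Ly and E. Soljanin, "Maximal achievable service rates of codes and connections to combinatorial designs," arXiv:2506.16983, 2025.

[4] M. Yadav, P. Choudhary, and M. Bhaintwal, "Bounds on the service rates of linear codes and their connections to combinatorial designs," arXiv:2610.26683, 2026.

[5] P. D. Seymour, "Matroids and multicommodity flows," *European J. Combin.*, vol. 2, 1981.

[6] S. Khot and A. Naor, "Nonembeddability theorems via Fourier analysis," *Math. Ann.*, vol. 334, 2006.

[7] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards*, vol. 69B, 1965.

[8] J. Mosheiff, N. Resch, N. Ron-Zewi, S. Silas, and M. Wootters, "LDPC codes achieve list decoding capacity," in *Proc. FOCS*, 2020.

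[9] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

[10] E. Arıkan, "Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[11] A. Cohen and D. Zakharov, "Moderate-doubling sets in $\mathbb F_2^n$ intersect subspaces," arXiv:2512.19884, 2025.

[12] J. Park, "Dimension-free exponential entropy quotients over $\mathbb F_2$," arXiv:2610.38525, 2026.

## Appendix: Proofs of Lemmas and the Corollary

### Proof of Lemma 1

The capacity vectors that can serve the given demands form a closed, convex, upward closed set. For $w\ge0$, the minimum of $\langle\cdot,w\rangle$ on this set is $\sum_i\lambda_i\|v_i\|_w$. The separating hyperplane theorem gives the claim. ∎

### Proof of Lemma 2

Fix $w\ge0$. For $\tau\ge0$, let $F_\tau$ be the span of the columns with $w_l\le\tau$. If $F_\tau\ne V$, a uniformly random hyperplane containing $F_\tau$ misses each vector outside $F_\tau$ with the same positive probability. Averaging the hypothesis gives $\sum_{i:\,v_i\notin F_\tau}\lambda_i\le\bar\mu(F_\tau)$, and this also holds when $F_\tau=V$.

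Every $v\in F_\tau$ has $\|v\|_w\le k\tau$. Hence
$$\sum_{i:\,\|v_i\|_w>k\tau}\lambda_i\le\sum_{l:\,w_l>\tau}\mu_l .$$
Integrate over $\tau$ and apply Lemma 1. ∎

### Proof of Lemma 3

If $W=V$, take $u=0$. Otherwise give each coset $p$ in the support of $P_W$ the cost $\log(4/P_W(p))$. Let $u_l$ be the cost of $g_l/W$, with $u_l=0$ for $g_l\in W$. Then $\langle\mu,u\rangle=\bar\mu(W)(2+H(P_W))\le2\Phi(W)$.

If $\|v\|_u\le t$ and $v\notin W$, then $v/W$ is the sum of a nonempty set of distinct cosets of total cost at most $t$. The number of such sets is at most
$$2^t\Bigl(\prod_p\bigl(1+\tfrac14P_W(p)\bigr)-1\Bigr)\le2^t(e^{1/4}-1)<2^t/3 .\qquad∎$$

### Sums and fibres

A *source* $\mathcal Z=(Z\mid T)$ is a random vector $Z$ in a binary vector space, together with side information $T$. Its entropy is $H(\mathcal Z)=H(Z\mid T)$. Using independent copies $(Z_i,T_i)$, define
$$\mathcal Z^+=(Z_1+Z_2\mid T_1,T_2),\qquad \mathcal Z^-=(Z_1\mid Z_1+Z_2,T_1,T_2).$$
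Then
$$H(\mathcal Z^+)+H(\mathcal Z^-)=2H(\mathcal Z),\qquad H(\mathcal Z^-)\le H(\mathcal Z)\le H(\mathcal Z^+). \tag{3}$$

Superscripts are applied from left to right. With $\Sigma=(Z_1+Z_2+Z_3+Z_4,T_1,\dots,T_4)$, we have
$$\mathcal Z^{+-}=(Z_1+Z_2\mid\Sigma),\qquad\mathcal Z^{-+}=(Z_1+Z_3\mid Z_1+Z_2,\Sigma).$$
By the symmetry of the four copies,
$$J(\mathcal Z):=H(\mathcal Z^{+-})-H(\mathcal Z^{-+})=I(Z_1+Z_3;Z_1+Z_2\mid\Sigma)\ge0. \tag{4}$$

The next lemma is the "endgame" of [9] in the form that we need.

**Lemma 6.** *Write $\mathcal B=\mathcal Z^{-+}=(B\mid\Theta)$. There is a subspace $W_\Theta$, depending on the value of $\Theta$, such that*
$$a=H(B/W_\Theta\mid\Theta),\qquad r=\mathbb E\dim W_\Theta,\qquad b=a+r-H(\mathcal B)$$
*satisfy $a,b\ge0$ and $a+b\le33J(\mathcal Z)$.*

*Proof:* Conditionally on $\Sigma$, apply Proposition 2 to $Z_1+Z_3$ and $Z_2+Z_3$, and average over $\Sigma$. By symmetry, the entropy terms cancel and the mutual information is $J(\mathcal Z)$. Once their sum $Z_1+Z_2$ is fixed, the two vectors are translates of each other.

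Writing $B_\theta=(B\mid\Theta=\theta)$, we obtain $\mathbb E_\theta\,d[B_\theta;B_\theta]\le3J(\mathcal Z)$. Take $W_\theta$ from Proposition 1. Since
$$2d[B_\theta;U_W]=2H(B_\theta/W)+\dim W-H(B_\theta),$$
averaging gives $a+b\le33J(\mathcal Z)$. Finally, $b\ge0$ because $H(B_\theta)\le H(B_\theta/W)+\dim W$. ∎

We also use the following fact. For independent $Z,Z'$, conditioning on $Z'$ gives
$$H\bigl(Z+Z'\mid(Z+Z')/W\bigr)\ge H(Z\mid Z/W). \tag{5}$$

### Proof of Lemma 4

Call $\mathcal Z=(Z\mid T)$ *$(\sigma,t)$-diffuse* if the sum of $2^t$ independent copies of $Z$ is $\sigma$-diffuse. By (5), this property persists when $t$ decreases. If $\mathcal Z$ is $(\sigma,t)$-diffuse, then so is $\mathcal Z^-$. If also $t\ge1$, then $\mathcal Z^+$ is $(\sigma,t-1)$-diffuse.

Put $\omega(\mathcal Z)=H(\mathcal Z^-)=2H(\mathcal Z)-H(\mathcal Z^+)$. By (3) and (4),
$$\omega(\mathcal Z^+)+\omega(\mathcal Z^-)=2\omega(\mathcal Z)+J(\mathcal Z). \tag{6}$$
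Since $\omega(\mathcal Z^-)\le H(\mathcal Z^-)=\omega(\mathcal Z)$, every source satisfies $\omega(\mathcal Z^+)\ge\omega(\mathcal Z)$. Below, $\omega$ and $J$ without arguments refer to $\mathcal Z$.

*Step 1.* Let $\mathcal Z$ be $(\sigma,1)$-diffuse, and use the notation of Lemma 6. Let $\mathcal B_i$ be obtained from $\mathcal B$ by applying $+$ exactly $i$ times. We claim that, if $N=2^t$ and $\sigma N\le2$, then
$$\sum_{i=0}^{t-1}\frac{\omega(\mathcal B_i)}{2^{i+1}}=H(\mathcal B)-\frac{H(\mathcal B_t)}N\le33J+\sigma N\omega. \tag{7}$$
The equality is a telescoping sum.

For the inequality, take independent copies $(B_i,\Theta_i)$ for $i\in[N]$. Let $F_i=W_{\Theta_1}+\dots+W_{\Theta_i}$ and $F_0=0$. Condition throughout on $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_N)$. Apply the chain rule to $\sum_iB_i$ along $F_0\subseteq\dots\subseteq F_N$, and in the $i$th term condition on all summands except $B_i$. This gives
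$$H(\mathcal B_t)\ge\sum_{i=1}^N\bigl[H(B_i/F_{i-1}\mid\boldsymbol\Theta)-H(B_i/F_i\mid\boldsymbol\Theta)\bigr].$$

The subtracted term is at most $a$. The vector $B_i$ is $\sigma$-diffuse and independent of $F_{i-1}$, so the first term is at least $H(\mathcal B)-\sigma(i-1)r$. Thus the middle expression in (7) is at most $a+\sigma Nr/2$. Since $r\le H(\mathcal B)+b\le2\omega+b$, Lemma 6 gives (7).

*Step 2.* Let $\eta=1/132$. We show that there is an absolute constant $t_1\ge1$ such that every $(\sigma_*,t_1)$-diffuse source has $\omega\le\eta H(\mathcal Z)$. This is a version of the theorem of [11] with side information.

Let $\eta_t\le1$ be the least nonnegative number such that $\omega\le\eta_tH(\mathcal Z)$ for all $(\sigma_*,t)$-diffuse sources, in all dimensions. Let $\mathcal Z$ be $(\sigma_*,t+1)$-diffuse. By (7) with $N=2$,
$$\omega(\mathcal Z^-)\le\omega(\mathcal B)\le66J+4\sigma_*\omega.$$
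Eliminating $J$ from (6) gives
$$2\omega\le\omega(\mathcal Z^+)+\tfrac{65}{66}\omega(\mathcal Z^-)+\tfrac{4\sigma_*}{66}\omega\le\eta_t\Bigl(2H(\mathcal Z)-\frac{\omega}{66}\Bigr)+\tfrac{4\sigma_*}{66}\omega .$$
As $4\sigma_*<\eta/2$, we get $\eta_{t+1}\le\eta_t/(1+\eta/264)$ whenever $\eta_t>\eta$. So $t_1$ exists.

Apply this conclusion to $\mathcal Z$ and to $\mathcal Z^-$, and use (6). Every $(\sigma_*,t_1)$-diffuse source then satisfies
$$H(\mathcal Z^+)\ge(2-\eta)H(\mathcal Z),\qquad\omega(\mathcal Z^+)\ge(2-\eta)\,\omega(\mathcal Z). \tag{8}$$

*Step 3.* Put $t_2=t_1+132$, and let $\mathcal Z$ be $(\sigma,t_2)$-diffuse with $\sigma\le\sigma_*$. For $i<132$, (8) gives
$$\omega(\mathcal B_i)\ge(2-\eta)^i\omega(\mathcal B)\ge2^{i-1}\omega(\mathcal Z^-).$$
Now (7) with $N=2^{132}=1/\sigma_*$ yields $33\,\omega(\mathcal Z^-)\le33J+(\sigma/\sigma_*)\omega$. By (6),
$$\omega(\mathcal Z^+)\ge2\Bigl(1-\frac{\sigma}{66\sigma_*}\Bigr)\omega(\mathcal Z). \tag{9}$$

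*Step 4.* Write $M=2^\ell$, and let $S_t$ be the sum of $2^t$ independent copies of $X$. If $\ell<t_2$, the lemma follows from $H(X)\le H(S)$. So assume $\ell'=\ell-t_2\ge0$, and that the ambient space is nonzero.

Let $\sigma_t$ be the least $\sigma$ for which $S_t$ is $\sigma$-diffuse. By (5), $\sigma_t\le\sigma_*$ for $t\le\ell$. For $t\le\ell-t_1$, choose $W\ne0$ with $H(S_t\mid S_t/W)=\sigma_t\dim W$. Applying (8) to $\mathcal Z=(S_t\mid S_t/W)$ gives
$$\sigma_{t+1}\dim W\ge H(S_{t+1}\mid S_{t+1}/W)\ge H(\mathcal Z^+)\ge\tfrac32\sigma_t\dim W.$$
Therefore $\sum_{t\le\ell}\sigma_t\le(t_1+3)\sigma_*$.

Let $z_t=H(S_t)/2^t$ and $y_t=z_t-z_{t+1}=\omega(S_t)/2^{t+1}$. For $t<\ell'$, (9) gives
$$y_{t+1}\ge\Bigl(1-\frac{\sigma_{t+t_2}}{66\sigma_*}\Bigr)y_t.$$
Each factor is at least $65/66$, and their deficits from 1 have bounded sum. So $y_t\le Cy_{\ell'}\le Cz_{\ell'}$ for all $t\le\ell'$. It follows that
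$$H(X)=z_{\ell'}+\sum_{t<\ell'}y_t\le(1+C\ell)\,z_{\ell'}\le(1+C\ell)\,2^{t_2}\frac{H(S)}{M}.\qquad∎$$

### Proof of Lemma 5

For a source $\mathcal Z=(Z\mid T)$ in $\mathbb F_2^k$, take $Y$ independent of it and define
$$D(\mathcal Z)=k-H(\mathcal Z),\qquad q(\mathcal Z)=D(\mathcal Z^+),\qquad\delta(\mathcal Z)=H(Z+Y\mid T)-H(Z\mid T).$$
Again we omit the argument $\mathcal Z$. By (3) and (4), $0\le q\le D$ and
$$D(\mathcal Z^+)+D(\mathcal Z^-)=2D,\qquad q(\mathcal Z^+)+q(\mathcal Z^-)=2q+J. \tag{10}$$

Since $\delta=I(Y;Z+Y\mid T)$, data processing gives $\delta(\mathcal Z^+)\le\delta$. Also,
$$\delta(\mathcal Z^-)=H(Z_1+Y,Z_2+Y\mid T_1,T_2)-2H(\mathcal Z)\le2\delta .$$

*Step 1.* Use the notation of Lemma 6. The hypothesis on $Y$ and (5) give
$$\sigma_*(k-r)\le H\bigl((B+Y)/W_\Theta\mid\Theta\bigr)\le H(B+Y\mid\Theta)-H(B\mid B/W_\Theta,\Theta)=a+\delta(\mathcal B).$$
Here $\delta(\mathcal B)\le2\delta$. The source $\mathcal B$ is a copy of $\mathcal Z^+$ with more side information, so
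$$q\le D(\mathcal B)=k-r-a+b\le\frac{33J+2\delta}{\sigma_*} .$$
Put $\varepsilon=\sigma_*/33$. By (10), every source satisfies
$$q(\mathcal Z^+)+q(\mathcal Z^-)\ge(2+\varepsilon)q-\delta. \tag{11}$$

*Step 2.* Consider the $2^t$ sources obtained from $\mathcal Z$ by $t$ operations $\pm$. Their values of $D$ sum to $2^tD$, and their values of $\delta$ sum to at most $3^t\delta$. Let $Q_t$ be the sum of their values of $q$. Then $Q_t\le2^tD$, and (11) gives $Q_{t+1}\ge(2+\varepsilon)Q_t-3^t\delta$. Hence
$$q=Q_0\le\Bigl(\frac2{2+\varepsilon}\Bigr)^tD+3^t\delta.$$

Taking $t$ to be a large absolute constant, we get $q\le\frac\varepsilon2D+C\delta$ for every source. Apply this to $\mathcal Z^+$ and substitute in (11):
$$q(\mathcal Z^-)\ge\bigl(2+\tfrac\varepsilon2\bigr)q-(C+1)\delta. \tag{12}$$

*Step 3.* Let $\mathcal Z_t$ be obtained from $\mathcal Z$ by applying $-$ exactly $t$ times, and put $x_t=q(\mathcal Z_t)/2^t$. Since $\delta(\mathcal Z_t)\le2^t\delta$, (12) gives
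$$x_{t+1}\ge x_t+\tfrac\varepsilon4(x_t-2\kappa\delta),\qquad\text{where }\kappa=(C+1)/\varepsilon.$$
If some $x_t$ exceeded $2\kappa\delta$, the sequence would be positive and increasing from then on. This contradicts $x_t\le k/2^t$. So $x_t\le2\kappa\delta$ for all $t$.

By (10), $D(\mathcal Z_{t+1})=2D(\mathcal Z_t)-q(\mathcal Z_t)$. Telescoping gives, for every source and every $t$,
$$D=\frac{D(\mathcal Z_t)}{2^t}+\frac12\sum_{i<t}x_i\le\frac{k}{2^t}+\kappa t\delta. \tag{13}$$

*Step 4.* Take $t=\lceil\log(16k)\rceil$. Let $D_m$ be the value of $D$ for the sum of $m$ independent copies of $Y$, without side information. For this source, $\delta=D_m-D_{m+1}$. So (13) gives
$$D_{m+1}-\tfrac1{16}\le\Bigl(1-\frac1{\kappa t}\Bigr)\bigl(D_m-\tfrac1{16}\bigr).$$
Since $D_0=k$, we have $D_m\le1/8$ for $m\ge\kappa t\ln(16k)$. By Pinsker's inequality, the total variation distance from uniform is then at most $\sqrt{(\ln2)/16}<1/4$. ∎

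### Proof of Corollary 1

Taking $W=0$ gives $\beta\le n(1+\log n)/k$.

For a lower bound, let $X$ be a uniformly random column and $\rho=\min_{W\ne V}H(X/W)/\operatorname{codim}W$. The function $H(X/W)-\rho\operatorname{codim}W$ is nonnegative and submodular, so its zeros are closed under intersection. The smallest zero is a proper invariant subspace, and hence is $0$. Thus $\rho=(\log n)/k$.

Fix $W\ne V$ and put $\theta=\bar\mu(W)/n$. Every image under the group of a basis of columns has a column outside $W$. Averaging over the group gives $\theta\ge1/k$. Using $h(\theta)\le\theta\log(e/\theta)\le2L\theta$, we obtain
$$\rho\operatorname{codim}W\le H(X/W)=h(\theta)+\theta H(P_W)\le2L\,\Phi(W)/n .$$
Hence $\beta\ge n\log n/(2kL)$. Both claims now follow from Theorem 2. ∎
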